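# The Sparsity Window of a Mixture-of-Experts Layer: Worst-Case Lower Bounds for Too Few and Too Many Active Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2024) observed that a Sparse Mixture-of-Experts (SMoE) performs best on compositional tasks when the number $k$ of active experts tracks task complexity. In their analysis, approximation error always falls with $k$, and only estimation error opposes activating more experts. We show that approximation error alone can confine $k$ from both sides.

We study an explicit task that composes up to $M$ of $N$ skills, where $N$ is large and $\log N\le M\le N^{1/20}$. The model is one top-$k$ softmax layer with an affine router and $T$ experts, where $2N\le T\le N^{O(1)}$. Each expert is a $[0,1]$-valued ReLU network with at most $N^{1/20}$ hidden units. The worst-case approximation error is zero whenever $k$ is a multiple of $M$ and $k\le MT/(2N)$. Conversely, beating the constant predictor by any fixed amount requires
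$$\Omega(M)\le k\le O\big((MT/N)\log^6N\big).$$
For $T=2N$, the optimal $k$ is therefore $M$ up to a polylogarithmic factor. If $T$ is unrestricted, top-1 routing and dense softmax routing each need $N^{\Theta(M)}$ experts, while top-$M$ routing needs at most $N+M$.

## 1 Introduction

A Sparse Mixture-of-Experts layer stores $T$ experts and lets a router choose $k$ of them for each input [15]. Keeping $k$ small saves computation, and this is usually regarded as a compromise in expressive power.

Zhao et al. [18] examined the choice of $k$ for **compositional generalization**, where a model must handle new combinations of known skills. In their experiments the best $k$ grows roughly in proportion to the number of skills being combined. To explain this, they model the total error, up to constants, as
$$\frac{N^2}{k}+\sqrt{\frac{Nk\,d_N}{m}\log\frac Tk}.\tag{1}$$
Here $N$ counts skills, $d_N$ measures router complexity, and $m$ is the sample size. The first term is an approximation error, postulated for compositions of two tasks. Both terms are smallest at $k=T$, so (1) does not itself produce an interior optimum. We therefore ask: **Can an intermediate sparsity level be necessary, even with unlimited data and with the router and experts optimized separately for every $k$?**

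We prove that it can. Our results concern the worst-case error, on one explicit task, of a single softmax-gated layer with an affine router and small, bounded ReLU experts.

- **Too many active experts.** In the parameter range of the abstract, a layer whose activation ratio $k/T$ exceeds $M/N$ by a polylogarithmic factor is essentially no better than a constant (Theorem 2). This is the main result. It places no bound on the weights or the softmax temperature.
- **Too few active experts.** In the same range, $k=\Omega(M)$ is necessary (Theorem 3).
- **Matching constructions.** The lower edge of this window is tight up to a constant, and the upper edge up to $O(\log^6N)$. Top-1 and dense routing each need $N^{\Theta(M)}$ experts, which is the cost of one expert per skill combination, up to the constant in the exponent (Corollaries 5 and 6).

On this task, the proportionality observed in [18] is thus a theorem up to logarithmic factors. The same example limits their explanation of it: an approximation error that decreases with $k$ cannot be extended to compositions of a growing number of skills.

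## 2 Related Works

**Compositional Generalization and Sparsity.** Huang et al. [10] and Zhao et al. [18] report that harder tasks benefit from more active experts. The latter also find that raising $k$ in a frozen model can hurt. Our lower bounds allow retraining. Recent risk bounds for top-$k$ models [8, 9] address estimation error, whereas we study approximation error.

**Expressivity of Mixture-of-Experts.** The closest result is due to Boix-Adserà and Rigollet [4]. For equally weighted experts, they show that some layers cannot be approximated in $L^2$ by layers with the same active parameter count and substantially fewer configurations $\binom Tk$. Su et al. [17] measure capacity through the same binomial coefficient. Counting configurations cannot detect a failure at $k=T/2$, where their number is largest. Theorem 2 covers that case, and also covers dense layers with input-dependent softmax weights. To our knowledge, it is the first superpolynomial lower bound that holds across all large activation ratios.

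**Nearest Neighbors and Communication Complexity.** An equally weighted top-$k$ vote is a $k$-nearest-neighbor rule. DiCicco, Podolskii and Reichman [7] prove exponential lower bounds for such rules when $k$ is small, and we use their reduction to $k$-subsets in Theorem 3. They also show that superpolynomial bounds for arbitrary $k$ would give a breakthrough in circuit complexity. That barrier concerns votes with no margin, whereas our error criterion imposes a constant margin.

Chattopadhyay and Mande [6] prove that a decision list of equalities has exponentially large sign-rank. This is a precedent for our dense case, since a dense softmax vote of $T$ constant experts has sign-rank at most $T$. Our hard inputs are similar lists. Signs alone cannot locate the upper edge of the window, however. Adding $T$ always-selected neutral voters preserves the sign of an equally weighted vote and raises its activation ratio above $1/2$.

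Our proof borrows three further ideas.

- Geometric growth along alternating levels comes from lower bounds for ODD-MAX-BIT [3, 5].
- Lemma 11 is a standard corruption argument in the style of [2, 14].
- Lemma 10 adapts the square-root protocol for disjointness under product distributions [1], recently sharpened in [11], to systems of real inequalities.

## 3 Theoretical Analysis

### 3.1 Preliminaries

All logarithms are natural. Throughout, $1\le M\le N$ and $1\le k\le T$.

**Compositional Learning.** In the framework of [18], an input determines a set of skills, and its label combines their outputs. We use the following instance.

**Definition 1 (Task).** An input is $x=(u,v)\in\{0,1\}^N\times\{0,1\}^N$. Skill $i$ is *applicable* if $u_i=v_i=1$, and its output is $t_i=i\bmod 2$. Let $\mathcal I(x)$ consist of the $M$ smallest applicable indices, or of all of them if there are fewer than $M$. The label is
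$$y(x)=\frac1M\sum_{i\in\mathcal I(x)}t_i\in[0,1].$$

One can read $u$ as the skills requested and $v$ as the skills available. The parameter $M$ is the task complexity.

**Sparse Mixture-of-Experts.** We use the normalized top-$k$ gate of [15, 18].

**Definition 2 (Model).** The class $\mathcal F_w(T,k)$ consists of the functions
$$f(x)=\frac{\sum_{j\in\mathcal J(x)}e^{g_j(x)}h_j(x)}{\sum_{j\in\mathcal J(x)}e^{g_j(x)}}.$$
The logits $g_1,\dots,g_T$ are affine. Experts are ranked by decreasing logit, with ties going to the smaller index, and $\mathcal J(x)$ holds the first $k$. Each $h_j$ is a feedforward ReLU network with at most $w$ hidden units, of any depth and with any real weights, whose output is clipped to $[0,1]$.

Constant experts are allowed for every $w\ge0$. The case $k=T$ is dense softmax routing.

**Error Metric.** Since compositional generalization asks for correctness on all combinations, we measure the worst case.

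**Definition 3 (Approximation Error).**
$$\mathcal E_w(T,k)=\inf_{f\in\mathcal F_w(T,k)}\ \max_x|f(x)-y(x)|.$$

The constant predictor $1/2$ shows that $\mathcal E_w(T,k)\le1/2$.

### 3.2 Approximation Error Analysis

We begin with what can be achieved.

**Proposition 1.** For every $w\ge0$:

(a) If $M\le k\le MT/(N+M)$, then $\mathcal E_w(T,k)\le (k\bmod M)/k$.

(b) If $T\ge(N+1)^M$, then $\mathcal E_w(T,k)=0$ for every $k$.

The main result shows that the activation ratio in part (a) can hardly be increased when $\log T=O(M)$ and the experts are small.

**Theorem 2 (Over-activation).** For each $\gamma\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that
$$\frac NM> C\Big(\frac Tk+w^2\Big)(2T)^{C/M}\log^6(2T).\tag{2}$$
Then there is an input distribution under which every $f\in\mathcal F_w(T,k)$ satisfies $|f-y|>1/2-\gamma$ with probability at least $1/(CT^5)$. In particular, $\mathcal E_w(T,k)\ge1/2-\gamma$.

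The proof is in Appendix A, and its idea is as follows. Whether an expert is active can be estimated by comparing it with $O(T/k)$ random experts. When $T/k$ is small, so few comparisons cannot detect a block of $M$ applicable skills planted in a random input. The router then cannot switch off the experts that support the old answer, and must outweigh them instead. Planting blocks of alternating parity forces the expected unnormalized weight to grow geometrically. After a suitable rescaling, however, this weight starts at $\Omega(1/T)$ and never exceeds $16T^2$.

The dense case of Theorem 2 also gives a bound for small $k$.

**Theorem 3 (Under-activation).** For each $\gamma\in(0,1/2)$ there is $c>0$ such that $\mathcal E_w(T,k)<1/2-\gamma$ implies
$$k\log\frac{eT}{k}\ \ge\ cM\log\frac{cN}{M^7(1+w^2)}.$$

**Remark 4.** Both theorems extend to experts clipped to any fixed interval $[\frac12-B,\frac12+B]$ with $B\ge\frac12$. Shrinking their outputs toward $1/2$ by a factor $2B$ turns error at most $1/2-\gamma$ into error at most $1/2-\gamma/(2B)$. Theorem 2 does need some bound on the outputs. Otherwise, one could add always-selected zero experts to the construction in Proposition 1(a) and scale up the other experts.

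### 3.3 Optimal Sparsity Analysis

**Corollary 5 (Sparsity Window).** Fix $\gamma\in(0,1/2)$ and $a>1$. There are $c,C>0$ such that the following holds for all sufficiently large $N$. Let
$$\log N\le M\le N^{1/20},\qquad w\le N^{1/20},\qquad 2N\le T\le N^a.$$
Then $\mathcal E_w(T,k)=0$ for every multiple $k$ of $M$ with $k\le MT/(2N)$. On the other hand, $\mathcal E_w(T,k)\ge1/2-\gamma$ unless
$$cM\le k\le C\,\frac{MT}{N}\log^6N.$$

**Corollary 6 (Cost of the Extremes).** Fix $\gamma\in(0,1/2)$. There is $c>0$ such that the following holds for all sufficiently large $N$ and all $M,w\le N^{1/20}$. If $k=1$ or $k\ge T/\sqrt N$, then $\mathcal E_w(T,k)<1/2-\gamma$ requires $T\ge N^{cM}$.

By Proposition 1(b), this exponent is optimal up to a constant factor. Appendix B proves Proposition 1, Theorem 3 and both corollaries. We now compare Corollary 5 with the predictions of [18].

**$k$ Dependence (Active Experts).** The error is close to $1/2$ for small $k$, vanishes at $k=M$, and is close to $1/2$ again for large $k$. Every nonincreasing upper bound on it is therefore essentially trivial.

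**$M$ Dependence (Task Complexity).** When $T=2N$, every optimal $k$ lies between $\Omega(M)$ and $O(M\log^6N)$. Polynomially many extra experts lower the necessary $k$ by at most a constant factor.

**$T$ Dependence (Total Experts).** The largest usable $k$ is proportional to $T$, up to the logarithmic factor. Zhao et al. recommend scaling $k$ with $T$ for statistical reasons. Here that is also nearly the fastest growth that expressivity permits.

**Dataset Size.** The input space is finite. Under any distribution of full support, the infimum of the squared risk is therefore zero exactly when $\mathcal E_w(T,k)=0$. Hence every population-optimal $k$ lies in the window, and unlimited data does not make $k=T$ optimal.

## 4 Conclusion

We exhibited a compositional task on which one affinely routed layer, with polynomially many small bounded experts, needs an intermediate sparsity level to achieve nontrivial worst-case error. On this task, top-$k$ truncation provides expressive power that softmax weights alone match only with $N^{\Theta(M)}$ experts.

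Three questions remain open. We have not removed the factor $\log^6N$ at the upper edge. Under a fixed distribution, Theorem 2 gives a failure probability that is inverse polynomial in $T$, and we do not prove a constant average error. Finally, our argument does not cover stacks of routed layers.

## Appendix A: Complete Proof of Main Result

**Notation.** Let $U,V$ be finite sets. A *rectangle* is a product $A\times B\subseteq U\times V$. A function is *additive* if it has the form $\alpha(u)+\beta(v)$. A *threshold set* has the form $\{(u,v):\alpha(u)\le\beta(v)\}$, for arbitrary real functions $\alpha,\beta$. By finiteness, strict inequalities also define threshold sets, so this family is closed under complements.

Given $\lambda\ge10$, put $\theta=1-1/\lambda$. For a set $D$ and a nonempty rectangle $Q$, define
$$\kappa_Q(D)=\min\sum_i\big(|Q_i|/|Q|\big)^\theta,$$
where the minimum is over partitions of $D\cap Q$ into rectangles $Q_i$. Write $\kappa=\kappa_{U\times V}$. Empty rectangles are always omitted.

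If disjoint rectangles $Q_i\subseteq Q$ with densities $z_i=|Q_i|/|Q|$ cover $D\cap Q$, then combining partitions gives
$$\kappa_Q(D)\le\sum_i z_i^\theta\,\kappa_{Q_i}(D).\tag{3}$$
Hölder's inequality gives
$$\sum_{i=1}^r z_i^\theta\le r^{1/\lambda}\Big(\sum_{i=1}^r z_i\Big)^\theta.\tag{4}$$

We first prove Theorem 2 and then the five lemmas it uses.

### Proof of Theorem 2

**Step 1: Parameters.** Implied constants depend only on $\gamma$. Set
$$\eta=\frac\gamma4,\qquad s=\Big\lceil\frac{16}{\eta^2}\Big\rceil,\qquad L=\Big\lceil\frac{sT}k\Big\rceil,\qquad \lambda=10\sqrt L\log(eL),\qquad \delta=\frac{\eta}{384T^4},$$
$$P=\Big\lceil\frac{\log(256T^3)}{\log(1+\gamma)}\Big\rceil,\qquad n=\Big\lceil\frac2\eta\Big(5(w+2)+\lambda\log\frac{e^{11}(L+1)^s}{\delta}\Big)\Big\rceil,\qquad q=\Big\lceil\frac{ePn}{\eta}\,\delta^{-1/(\eta M)}\Big\rceil.$$
Then $P=O(\log 2T)$ and $n=O(w+\sqrt{T/k}\,\log^2 2T)$. Hence
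$$2Pnq=O\big((T/k+w^2)\log^6(2T)\big)\cdot(2T)^{O(1/M)}.$$
For large enough $C$, condition (2) gives $2PnMq\le N$.

**Step 2: Hard inputs.** Take $P$ consecutive intervals of $[N]$, each of length $2nMq$. Call them levels $P,P-1,\dots,1$, so that level $P$ has the smallest indices. In level $p$, keep the $nMq$ indices congruent to $p$ modulo 2. Divide them into $n$ *rows*, and divide each row into $M$ *cells* of size $q$.

Restrict $u$ and $v$ to have exactly one 1 in every cell and zeros elsewhere. A row is then described by a symbol in $\Sigma=[q]^M$, and $u,v$ range over $U=V=(\Sigma^n)^P$. Affine functions of $x$ are additive on $U\times V$.

Let $\mu_0$ be uniform on $U\times V$. To sample from $\mu_p$, first sample from $\mu_0$. Then, independently in each of the levels $1,\dots,p$, choose a uniform row and overwrite that row of $v$ with the same row of $u$. Call these rows *planted*. Write $\mathbb E_p$ for expectation under $\mu_p$, and put $b_p=p\bmod2$.

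Let $X$ count the cells outside planted rows on which $u$ and $v$ agree. It is binomial, with at most $PnM$ trials and success probability $1/q$. With $r=\lceil\eta M\rceil$,
$$\Pr(X\ge\eta M)\le\binom{PnM}{r}q^{-r}\le\Big(\frac{ePn}{\eta q}\Big)^r\le\delta.$$

Suppose $X<\eta M$. If $p=0$, then $y\le\eta$. If $p\ge1$, the planted row of level $p$ supplies $M$ applicable skills, so $\mathcal I(x)$ has size $M$ and lies in levels $p,\dots,P$. At most $X$ of its members lie outside that planted row. In both cases, $|y-b_p|\le\eta$.

The hard distribution is the uniform mixture of $\mu_0,\dots,\mu_P$. Suppose that some $f\in\mathcal F_w(T,k)$ has $|f-y|>1/2-\gamma$ with probability at most $\delta/(P+1)$ under this mixture. Since $\delta/(P+1)\ge1/(CT^5)$ for large $C$, it suffices to derive a contradiction. For each $p$, we have
$$\mu_p\big(|f-b_p|\le\tfrac12-\gamma+\eta\big)\ge1-2\delta.\tag{5}$$

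**Step 3: The weight behind each answer.** Lemma 7 gives weights $\omega_j(u,v)=\rho(u)\sigma(v)e^{g_j(u,v)}$, with $\rho,\sigma\ge0$, such that
$$\sum_j\omega_j\le16T^2\ \text{ everywhere},\qquad \mathbb E_0\sum_j\omega_j\ge\tfrac12.$$
Put $Z=\sum_{j\in\mathcal J}\omega_j$. Then $\sum_{j\in\mathcal J}\omega_jh_j=fZ$. Since $\mathcal J$ contains an expert of largest weight, $\mathbb E_0Z\ge1/(2T)$.

Let the random list $\Gamma$, the integer $s_0$ and the functions $\phi_j$ be as in Lemma 8. Put $h_j^{(1)}=h_j$ and $h_j^{(0)}=1-h_j$, and define
$$W_b=\sum_{j=1}^T\omega_j\,h_j^{(b)}\phi_j\in[0,16T^2],\qquad b\in\{0,1\}.$$
Lemma 8 gives $|W_1-fZ|\le\eta Z$ and $|W_0-(1-f)Z|\le\eta Z$. On the event in (5), it follows that
$$W_{b_p}\ge\tfrac{1+\gamma}2Z,\qquad W_{1-b_p}\le\tfrac{1-\gamma}2Z,\qquad\text{and so}\qquad W_{b_p}\ge(1+2\gamma)W_{1-b_p}.\tag{6}$$

**Step 4: Planting removes little weight.** We claim that for $0\le p<P$ and $b\in\{0,1\}$,
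$$\mathbb E_{p+1}W_b\ge(1-\eta)\,\mathbb E_pW_b-16T^3\delta.\tag{7}$$
Fix an expert $j$, a realization of $\Gamma$, and numbers $\tau_1>0$ and $\tau_2\in(0,1)$. Let $D=D'\cap D''$, where
$$D'=\{\omega_j>\tau_1,\ h_j^{(b)}>\tau_2\},\qquad D''=\{\text{fewer than }s_0\text{ entries of }\Gamma\text{ rank above }j\}.$$

Membership in $D'$ is decided by $w+2$ adaptive queries to threshold sets:

1. The weight $\omega_j$ is a product $\alpha(u)\beta(v)$ of nonnegative functions. So $\{\omega_j>\tau_1\}=\{\beta(v)>\tau_1/\alpha(u)\}$ is a threshold set, where $\tau_1/0$ is read as a sufficiently large number.
2. Query the signs of the hidden pre-activations of $h_j$ in topological order. Given the earlier answers, each is an affine function of $x$.
3. The unclipped output is now affine. Compare it with $\tau_2$ or $1-\tau_2$.

The event that a given expert ranks above $j$ is also a threshold set. Split $D''$ according to which entries of $\Gamma$ rank above $j$. This expresses it as a disjoint union of at most $(L+1)^s$ sets, each an intersection of at most $L$ threshold sets.

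Now condition on all coordinates of $u$ and $v$ outside level $p+1$. These have the same law under $\mu_p$ and $\mu_{p+1}$. The two conditional laws on $\Sigma^n\times\Sigma^n$ are the distributions $\mu$ and $\nu$ of Lemma 11. Threshold sets remain threshold sets under this restriction.

Lemma 10 gives $\kappa(D'')\le e^{11}(L+1)^s$ for the restricted set. Apply Lemma 9 to $D'$ inside each rectangle of an optimal partition of $D''$. By (3) and the choice of $n$,
$$\kappa(D)\le e^{11}(L+1)^se^{5(w+2)/\lambda}\le\delta\,e^{\eta n/(2\lambda)}.$$
Applying Lemma 11 and averaging over the conditioning gives
$$\mu_{p+1}(D)\ge(1-\eta)\mu_p(D)-\delta.$$
Integrate over $\tau_1\in(0,16T^2)$ and $\tau_2\in(0,1)$, average over $\Gamma$, and sum over $j$. This proves (7).

**Step 5: Geometric growth.** Let $\Phi_p=\mathbb E_pW_{b_p}$. By (5) and (6),
$$\Phi_0\ge\frac12\Big(\frac1{2T}-32T^2\delta\Big)\ge\frac1{8T}.$$
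Suppose $p<P$ and $\Phi_p\ge1/(8T)$. Then $48T^3\delta=\eta/(8T)\le\eta\Phi_p$. Using (5), (6) and (7),
$$\begin{aligned}\Phi_{p+1}&\ge(1+2\gamma)\big(\mathbb E_{p+1}W_{b_p}-32T^2\delta\big)\\&\ge(1+2\gamma)\big((1-\eta)\Phi_p-48T^3\delta\big)\\&\ge(1+2\gamma)(1-\gamma/2)\,\Phi_p\ \ge\ (1+\gamma)\Phi_p.\end{aligned}$$
By induction, $\Phi_P\ge(1+\gamma)^P/(8T)\ge32T^2$. This contradicts $W_b\le16T^2$. ∎

### Supporting Lemmas

The first lemma removes any need for a norm bound on the router. It plays the role of Forster's normalization in sign-rank bounds [13].

**Lemma 7 (Rescaling).** Let $|U|=|V|$ and let $g_1,\dots,g_T$ be additive. There are $\rho:U\to[0,\infty)$ and $\sigma:V\to[0,\infty)$ such that $\rho(u)\sigma(v)\sum_je^{g_j(u,v)}$ is at most $16T^2$ everywhere and has average at least $1/2$.

*Proof.* Sinkhorn's theorem [16] states that a square matrix with positive entries can be made doubly stochastic by multiplying its rows and columns by positive numbers. So we can choose positive $\rho,\sigma$ such that every row and every column of $\rho\sigma\sum_je^{g_j}$ has average 1.

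Write $\rho\sigma e^{g_j}=\alpha_j(u)\beta_j(v)$ with positive factors, and let bars denote averages. Then $\sum_j\bar\alpha_j\bar\beta_j=1$.

Reset $\rho(u)$ to zero if $\alpha_j(u)>4T\bar\alpha_j$ for some $j$. By Markov's inequality and a union bound, this affects at most a quarter of the rows. Treat the columns in the same way. Every row and column had average 1, so the overall average remains at least $1/2$. Each surviving entry is at most $16T^2\sum_j\bar\alpha_j\bar\beta_j=16T^2$. ∎

The next lemma estimates a quantile from a sample, as in randomized selection [12].

**Lemma 8 (Sampled Cutoff).** Let $\eta\in(0,1)$, $s=\lceil16/\eta^2\rceil$ and $L=\lceil sT/k\rceil$. There are an integer $s_0\le s$ and a random list $\Gamma$ of at most $L$ experts, both independent of $x$, such that
$$\phi_j(x)=\Pr_\Gamma(\text{fewer than }s_0\text{ entries of }\Gamma\text{ rank above }j\text{ at }x)$$
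satisfies, for every $x$,
$$\sum_je^{g_j}\big|\phi_j-\mathbf 1\{j\in\mathcal J\}\big|\le\eta\sum_{j\in\mathcal J}e^{g_j}.$$

*Proof.* If $k\le s$, then $T\le L$. List every expert once and take $s_0=k$, which makes the left side zero.

Otherwise, take $s_0=s$ and draw $L$ experts uniformly with replacement. Fix $x$, number the ranks $1,\dots,T$ from the top, and let $K$ be the $s$-th smallest sampled rank. Then $\phi_j=\Pr(\operatorname{rank}(j)\le K)$.

The weights $e^{g_j}$ are nonincreasing in rank. So the experts that lie in exactly one of the top $K$ and the top $k$ have total weight at most $\frac{|K-k|}{k}\sum_{j\in\mathcal J}e^{g_j}$. It remains to show that $\mathbb E|K-k|\le\eta k$.

The variable $K$ has the law of $\lceil T\xi\rceil$, where $\xi$ is the $s$-th smallest of $L$ independent uniform variables on $[0,1]$. This Beta variable has mean $s/(L+1)$ and variance at most $s/(L+1)^2$. Since $sT/k\le L+1\le(1+2/s)\,sT/k$ and $k>s$,
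$$\mathbb E|K-k|\le1+\frac{2k}s+\frac k{\sqrt s}\le\frac{4k}{\sqrt s}\le\eta k.\qquad∎$$

**Lemma 9 (Decision Trees).** Let $\lambda\ge10$. If membership in $D$ within a rectangle $Q$ is decided by at most $d$ adaptive queries to threshold sets, then $\kappa_Q(D)\le e^{5d/\lambda}$.

*Proof.* Fix a threshold set $H=\{\alpha\le\beta\}$. Let $\kappa^*\ge1$ be the maximum of $\kappa_{Q'}(H)+\kappa_{Q'}(H^c)$ over all rectangles $Q'$, attained at $A\times B$.

Let $t$ be a median of $\alpha$ on $A$. Split $A$ according to $\alpha<t$, $\alpha=t$ or $\alpha>t$, and split $B$ according to $\beta<t$ or $\beta\ge t$. Of the six resulting rectangles, only
$$\{\alpha<t\}\times\{\beta<t\}\qquad\text{and}\qquad\{\alpha>t\}\times\{\beta\ge t\}$$
can meet both $H$ and $H^c$. Their total density is at most $1/2$. By (3) and (4),
$$\kappa^*\le6^{1/\lambda}+(\kappa^*-1)\,2^{1/\lambda-\theta}\le1+\frac2\lambda+\frac35(\kappa^*-1).$$
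Thus $\kappa^*\le1+5/\lambda\le e^{5/\lambda}$.

Use this bound to partition $Q$ into rectangles on which the first query is constant. The lemma follows from (3) by induction on $d$, since $\kappa_Q(D)\le1$ when $d=0$. ∎

For an intersection of $L$ threshold sets, Lemma 9 gives a constant bound only when $\lambda$ is of order $L$. The next lemma reduces this to about $\sqrt L$, which is what makes the upper edge of the window nearly tight.

**Lemma 10 (Intersections).** Let $L\ge1$ and $\lambda\ge10\sqrt L\log(eL)$. If $D$ is an intersection of at most $L$ threshold sets, then $\kappa_Q(D)\le e^{11}$ for every rectangle $Q$.

*Proof.* Write $D=\bigcap_{\ell=1}^L\{\alpha_\ell\le\beta_\ell\}$, adding trivial constraints if necessary. Put $\tau=L^{-1/2}$. Let $\kappa^*=\max_Q\kappa_Q(D)$ be attained at $A\times B$, and assume $\kappa^*>0$. Densities below are relative to $A$ and $B$.

*No subrectangle $A'\times B'$ whose sides have densities $z,z'\ge\tau$ is disjoint from $D$.* Otherwise, $A'\times(B\setminus A'')$, with $A''=B'$, and $(A\setminus A')\times B$ would cover $D\cap(A\times B)$. Dividing (3) by $\kappa^*$ would give
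$$1\le\big(z(1-z')\big)^\theta+(1-z)^\theta\le z\,\tau^{-1/\lambda}e^{-\theta\tau}+1-\theta z.$$
This is impossible, because
$$\tau^{-1/\lambda}e^{-\theta\tau}\le e^{\tau/20-9\tau/10}\le1-\tau/2<1-\tau/10\le\theta.$$

*Each constraint can fail only on a few rows and columns.* Let $t_\ell$ be the largest number for which $\{u\in A:\alpha_\ell(u)\ge t_\ell\}$ has density at least $\tau$. Put
$$A_\ell=\{u\in A:\alpha_\ell(u)>t_\ell\},\qquad B_\ell=\{v\in B:\beta_\ell(v)<t_\ell\}.$$
The set $A_\ell$ has density below $\tau$ by maximality. So does $B_\ell$, because $\{\alpha_\ell\ge t_\ell\}\times B_\ell$ is disjoint from $D$. Constraint $\ell$ holds whenever $u\notin A_\ell$ and $v\notin B_\ell$.

*Most points involve few constraints.* Define the *signature* of $u$ as $\{\ell:u\in A_\ell\}$, and that of $v$ as $\{\ell:v\in B_\ell\}$. Signatures have average size at most $\sqrt L$. Call an element *heavy* if its signature has size greater than $8\sqrt L$.

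By Markov's inequality, the pairs with a heavy coordinate form two disjoint rectangles, each of density at most $1/8$. Their contribution to (3) is at most $2\cdot8^{-\theta}\kappa^*\le\kappa^*/2$.

Group the other pairs by their two signatures. This gives at most $(L+1)^{16\sqrt L}$ rectangles, on each of which at most $16\sqrt L$ constraints can fail. By (3), (4) and Lemma 9,
$$\kappa^*\le\frac{\kappa^*}2+\exp\Big(\frac{16\sqrt L\log(L+1)+80\sqrt L}{\lambda}\Big)\le\frac{\kappa^*}2+e^{9.6}.$$
Hence $\kappa^*\le e^{11}$. ∎

**Lemma 11 (Planting).** Let $\mu$ be uniform on $\Sigma^n\times\Sigma^n$. Obtain $\nu$ by sampling $(u,v)\sim\mu$, choosing $i\in[n]$ uniformly, and replacing $v_i$ with $u_i$. Then, for every set $D$ and every $\eta\in(0,1)$,
$$\nu(D)\ge(1-\eta)\mu(D)-\kappa(D)\,e^{-\eta n/(2\lambda)}.$$

*Proof.* Let $Q=A\times B$ be nonempty. Let $\pi_i$ and $\pi_i'$ be the laws of coordinate $i$ of uniform elements of $A$ and $B$, and let $\pi$ be uniform on $\Sigma$. Conditioning on the planted position and symbol, and then applying Cauchy–Schwarz, gives
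$$\frac{\nu(Q)}{\mu(Q)}=\frac1n\sum_i|\Sigma|\,\langle\pi_i,\pi_i'\rangle\ge\frac1n\sum_i\big\langle\sqrt{\pi_i},\sqrt{\pi_i'}\big\rangle^2\ge1-\frac1n\sum_i\big\|\sqrt{\pi_i}-\sqrt{\pi_i'}\big\|_2^2.$$
The triangle inequality and the standard bound $\|\sqrt{\pi_i}-\sqrt\pi\|_2^2\le\mathrm{KL}(\pi_i\|\pi)$ give
$$\big\|\sqrt{\pi_i}-\sqrt{\pi_i'}\big\|_2^2\le2\,\mathrm{KL}(\pi_i\|\pi)+2\,\mathrm{KL}(\pi_i'\|\pi).$$
By subadditivity of entropy, $\sum_i\mathrm{KL}(\pi_i\|\pi)\le\log(|\Sigma|^n/|A|)$, and likewise for $B$. Therefore
$$\nu(Q)\ge\mu(Q)\Big(1-\frac2n\log\frac1{\mu(Q)}\Big).$$

Take a partition of $D$ attaining $\kappa(D)$. Its rectangles with $\mu(Q)\ge e^{-\eta n/2}$ satisfy $\nu(Q)\ge(1-\eta)\mu(Q)$. Each remaining rectangle satisfies $\mu(Q)\le\mu(Q)^\theta e^{-\eta n/(2\lambda)}$, so together they have measure at most $\kappa(D)e^{-\eta n/(2\lambda)}$. ∎

## Appendix B: Proofs of the Remaining Results

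**Proof of Proposition 1.** Put $\psi_i(x)=u_i+v_i-1-i/(2N)$. This is positive if skill $i$ is applicable and negative otherwise. Among applicable skills, it is strictly decreasing in $i$.

(a) Let $r=\lfloor k/M\rfloor$. For each skill $i$, create $r$ experts with logit $\varepsilon\psi_i$ and output $t_i$, where $\varepsilon>0$. Give the remaining $T-rN\ge k$ experts logit 0 and output 0.

The first $rM$ experts in the ranking are the copies of the skills in $\mathcal I(x)$, followed by zero experts if needed. Their average output is exactly $y(x)$. As $\varepsilon\to0$, the active weights tend uniformly to $1/k$. The limiting error is at most $(k-rM)/k$.

(b) For each $S\subseteq[N]$ with $|S|\le M$, create an expert with logit $\Lambda\sum_{i\in S}\psi_i$ and output $\frac1M\sum_{i\in S}t_i$. There are at most $(N+1)^M$ such sets. Let any spare experts be copies of the expert for $S=\emptyset$.

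The unique set maximizing $\sum_{i\in S}\psi_i(x)$ is $\mathcal I(x)$. For every $k$, the output therefore tends to $y$ as $\Lambda\to\infty$. Convergence is uniform because there are finitely many inputs. ∎

**Proof of Theorem 3.** Since $z\le e^z$, we have $\log^6(2T)\le M^6(2T)^{6/M}$. Theorem 2 therefore gives a constant $c_1=c_1(\gamma)>0$ such that
$$\mathcal E_w(T,k)<\tfrac12-\gamma\quad\Longrightarrow\quad\log(2T)\ge c_1M\log\frac{c_1N}{M^7(T/k+w^2)}.\tag{8}$$

We next simulate any $f\in\mathcal F_w(T,k)$ by dense layers, adapting the subset construction of [7]. Choose $\varepsilon>0$ so small that the values $g_i-i\varepsilon$ strictly order the experts as the router does, on every input. For each $k$-set $S\subseteq[T]$ and each $j\in S$, create an expert with output $h_j$ and affine logit
$$g_j+\Lambda\sum_{i\in S}(g_i-i\varepsilon).$$
As $\Lambda\to\infty$, the dense softmax concentrates on $S=\mathcal J(x)$. Within that set, its weights are proportional to $e^{g_j}$. So the dense layers converge uniformly to $f$.

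Hence $\mathcal E_w(T',T')\le\mathcal E_w(T,k)$ for $T'=k\binom Tk$. Apply (8) to $(T',T')$ and use $\log(2T')\le2k\log(eT/k)$. This proves the theorem with $c=c_1/2$. ∎

**Proof of Corollary 5.** The zero-error statement follows from Proposition 1(a), since $N+M\le2N$.

Suppose $\mathcal E_w(T,k)<1/2-\gamma$. We have $M^7(1+w^2)\le2N^{9/20}$ and $\log(eT/k)=O(\log N)$. Theorem 3 therefore gives $k=\Omega(M)$.

Since $M\ge\log N$ and $T\le N^a$, the factor $(2T)^{C/M}$ in (2) is bounded. Theorem 2 then gives
$$N/M=O\big((T/k+w^2)\log^6N\big).$$
Finally, $w^2\log^6N=o(N/M)$, so $k=O((MT/N)\log^6N)$. ∎

**Proof of Corollary 6.** For $k=1$, Theorem 3 gives $\log(eT)=\Omega(M\log N)$. For $k\ge T/\sqrt N$, we have $M^7(T/k+w^2)\le2N^{17/20}$, so (8) gives $\log(2T)=\Omega(M\log N)$. In both cases, $T\ge N^{cM}$ for sufficiently large $N$. ∎
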